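# How Often Must a Safe Learner Ask for Help? Expert Requests in Contextual Bayesian Optimization with Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization with contexts assumes that a safe parameter is known for every context that occurs. When none is known, a human has to supply one. We study how often this must happen. Contexts in $[0,1]^p$ arrive in adversarial order, parameters range over $[0,1]^d$, and each round allows one noisy experiment. On request, an expert returns an arbitrary parameter that satisfies the constraints with a known margin $\epsilon$. The dimensions, the number of constraints and a bound on their kernel norms are fixed as $\epsilon\to0$.

Reusing the expert's parameters takes order $\epsilon^{-p}$ requests, and relying on measurements takes at least order $\epsilon^{-2}$. For the squared exponential kernel we give an algorithm that, with high probability, never violates a constraint and asks only $\epsilon^{-2p/(p+2)-o(1)}$ times over an infinite horizon. If the context factor of the kernel is Matérn with non-integer smoothness $\nu>1$, the exponent becomes $p(2+p/\nu)/(p+2)$. Both exponents are optimal when $d\ge3(p-1)$ and the failure probability is polynomially small in $\epsilon$. If instead the parameter factor is Matérn, the optimal exponent at failure probability $\epsilon^{4p}$ tends to $p$ as $d$ grows. The upper bound rests on the Yomdin–Gromov lemma from real algebraic geometry.

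## 1 Introduction

A robot that tunes its controller in the field meets conditions it has not seen before, such as a new payload, speed or battery level. Safe Bayesian optimization treats these conditions as contexts and uses a Gaussian process (GP) to carry knowledge between them. It can act only if at least one parameter is certified as safe in the current context.

Berkenkamp, Krause and Schoellig (2016) introduced this setting with their algorithm SafeOpt-MC. Their Assumption 1 postulates that the certified set is never empty, and they suggest consulting a domain expert whenever it is. They do not bound the number of consultations, and they note that their analysis does not capture transfer between contexts. This number decides whether the robot ever becomes autonomous.

A demonstration gives the robot two kinds of information. It is known to be safe with some margin $\epsilon$, so it can be reused at contexts within distance of order $\epsilon$. It also yields a noisy measurement, and order $\epsilon^{-2}$ measurements resolve the margin. We show that the two together are polynomially more powerful than either one. For smooth constraints, the robot needs asymptotically fewer demonstrations to cover *all* contexts than it would need measurements to verify the margin of a *single* parameter.

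**Related work.** SafeOpt (Sui et al. 2015) and SafeOpt-MC certify parameters with confidence intervals and a Lipschitz constant. Prajapat et al. (2024) and Hübotter et al. (2024) strengthen the exploration guarantees, and Fiedler et al. (2024) base safety on a Lipschitz bound and bounded noise. All of them start from a given safe set. Recent per-context guarantees still rely on a policy that is safe in every context (Pandit et al. 2026).

Counting abstentions is the subject of KWIK learning (Li et al. 2008), selective sampling (Cesa-Bianchi et al. 2009) and interactive imitation learning (Sekhari et al. 2023). With noisy labels, these methods pay a factor $\epsilon^{-2}$ to resolve a margin $\epsilon$. Plaut et al. (2025) avoid catastrophes by reusing a mentor's actions on nearby inputs, and Lindner et al. (2024) certify convex combinations of safe demonstrations. We know of no earlier minimax analysis that combines demonstrations with noisy constraint measurements.

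Several of our ingredients are known. Confidence bounds for differences are standard in linear bandits (Soare et al. 2014), and Pacchiano et al. (2021) exploit a safe action of known cost. Local polynomial models for bandits appear in Liu et al. (2021). We take the self-normalized bound and the determinant-doubling argument from Abbasi-Yadkori et al. (2011). The digit map in our first lower bound is in the spirit of Whitney (1935) and Assouad (1983).

**Contributions.** We show that the constraints need only be learned to accuracy about $\epsilon^{p/(p+2)}$, which is much coarser than the margin. For a squared exponential parameter kernel, the number of requests is $\epsilon^{-e+o(1)}$ with the following exponents $e$.

| Context kernel | Reuse demonstrations | Learn to accuracy $\epsilon$ | This paper |
|---|---|---|---|
| Squared exponential, $p=1$ | $1$ | $2$ | $2/3$ |
| Squared exponential | $p$ | $2$ | $2p/(p+2)$ |
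| Matérn, non-integer $\nu>1$ | $p$ | $2+p/\nu$ | $p(2+p/\nu)/(p+2)$ |

The guarantee needs no convexity or connectedness of the safe region, and no consistency from the expert. We prove that the last column is optimal for $d\ge3(p-1)$ and polynomially small failure probability. We also show that smoothness in the *parameters* is essential. With a Matérn parameter kernel, many parameters and an arbitrary expert, reusing demonstrations is nearly optimal at high confidence.

Section 2 states the problem and Section 3 collects background. Section 4 presents the algorithm and the results, and Section 5 concludes. The proofs are in Section 6.

## 2 Problem Statement

Let $\mathcal Z=[0,1]^p$ be the contexts and $\mathcal A=[0,1]^d$ the parameters, with $p,d\ge1$, and write $x=(z,a)$. There are $q$ unknown constraint functions. A point $x$ is *safe* if $g_i(x)\ge0$ for all $i$.

In round $n=1,2,\dots$ the algorithm sees a context $z_n$. It either selects $a_n$ itself or makes a *request*. On a request, the expert returns a parameter $a_n$ with

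$$g_i(z_n,a_n)\ge\epsilon\qquad\text{for all } i, \tag{1}$$

and we call $x_n=(z_n,a_n)$ a *demonstration*. The margin $\epsilon$ is known, and every context that occurs admits such a parameter. Otherwise the contexts and the expert's choices are arbitrary and may depend on the entire past. In particular, the context may be the state of a system that the algorithm controls.

In either case the algorithm then observes $g_i(x_n)+\omega_{n,i}$ for each $i$. Conditionally on the past and on $x_n$, the noise is zero-mean and $\sigma$-sub-Gaussian. The lower bounds use independent $\mathcal N(0,\sigma^2)$ noise.

An algorithm is *$\delta$-safe* if on every instance, with probability at least $1-\delta$, all points $x_1,x_2,\dots$ are safe. We seek a $\delta$-safe algorithm with few requests in total.

There may also be a performance function. It plays no role in our bounds, which hold however the algorithm chooses among certified parameters.

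Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend on $p,d,q$, the kernels, the chosen smoothness orders and the norm bound $B$ below. They do not depend on $\epsilon$, $\sigma$ or $\delta$.

## 3 Background

### 3.1 Kernels with contexts

As in SafeOpt-MC, the kernel is a product $k_z(z,z')\,k_a(a,a')$. Each $g_i$ has norm at most a known constant $B>0$ in its reproducing kernel Hilbert space (RKHS). Each factor has a fixed lengthscale and is either Matérn with non-integer smoothness greater than one, or squared exponential. We write $\nu_z,\nu_a$ for the smoothness orders, with $\infty$ for the squared exponential kernel.

We use the following standard facts (Steinwart and Christmann 2008; Kanagawa et al. 2018).

- The RKHS of the product is the tensor product of the two RKHSs.
- The Matérn-$\nu$ RKHS on a cube in $\mathbb R^s$ is the restriction of the Sobolev space $H^{\nu+s/2}(\mathbb R^s)$, with an equivalent norm. It contains all polynomials. For a fixed smooth, compactly supported $\chi$ and $m\ge1$, the function $\chi(m(\cdot-y_0))$ has norm $O(m^\nu)$.
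- The squared exponential RKHS with lengthscale $\ell$ contains $\exp(-\|y\|^2/2\ell^2)P(y)$ for every polynomial $P$.
- The Matérn-$\nu$ feature map $y\mapsto k(y,\cdot)$ has $\lfloor\nu\rfloor$ derivatives, and the last is Hölder continuous of order $\nu-\lfloor\nu\rfloor$. This follows from the spectral density. The squared exponential feature map is infinitely differentiable.

### 3.2 Confidence sets

Write $\|v\|_M=(v^\top Mv)^{1/2}$. Let $v_1,v_2,\ldots\in\mathbb R^D$ be predictable, let the $\omega_s$ be conditionally $\sigma$-sub-Gaussian, and put $V_n=\sigma^2I+\sum_{s\le n}v_sv_s^\top$. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta'$, for all $n$,

$$\Big\|\sum_{s\le n}\omega_sv_s\Big\|_{V_n^{-1}}^2\le\sigma^2\Big(\log\frac{\det V_n}{\sigma^{2D}}+2\log\frac1{\delta'}\Big). \tag{2}$$

### 3.3 Parametrizations of semialgebraic sets

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use the lemma of Yomdin (1987) and Gromov (1987) in the cellular form of Binyamini and Novikov (2021).

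**Cellular Yomdin–Gromov lemma.** *Every semialgebraic subset of $(0,1)^s$ is the union of the images of finitely many $C^1$ maps $F:I_1\times\dots\times I_s\to\mathbb R^s$, where each $I_j$ is $(0,1)$ or a single point. All partial derivatives of $F$ are at most one in absolute value. The coordinate $F_j$ depends only on the first $j$ variables and is strictly increasing in the $j$-th.*

## 4 SafeOpt-Ask

SafeOpt-MC extends safety from one point to another with a Lipschitz constant that is fixed in advance. Our algorithm extends it from a demonstration with a confidence bound on the *difference* of two constraint values. The expert supplies the level of the constraint through (1), and the data supply its variation. A coarse estimate of the variation already makes a demonstration useful far beyond distance $\epsilon$.

### 4.1 The Algorithm

Assume $0<\epsilon\le\sigma\le1$ and set

$$\eta=\sigma^{2/(p+2)}\epsilon^{p/(p+2)},\qquad \Lambda=\log\frac{e}{\epsilon\delta}.$$

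Then $\epsilon\le\eta\le\sigma$, and

$$\frac{\sigma^2}{\eta^2}=\Big(\frac\eta\epsilon\Big)^p=\Big(\frac\sigma\epsilon\Big)^{2p/(p+2)}. \tag{3}$$

In the algorithm and in Theorem 1, an infinite smoothness order is replaced by any finite non-integer order greater than one.

Divide each context axis into $m_z=\lceil C_0\eta^{-1/\nu_z}\rceil$ equal intervals and each parameter axis into $m_a=\lceil C_0\eta^{-1/\nu_a}\rceil$, with $C_0$ from Lemma 1. This partitions $\mathcal Z\times\mathcal A$ into *boxes*. Let $\tilde x\in[0,1]^{p+d}$ be the rescaled coordinates of $x$ in its box. Let $\phi(x)\in\mathbb R^D$ list the monomials in $\tilde x$ of degree at most $\lfloor\nu_z\rfloor$ in the context and at most $\lfloor\nu_a\rfloor$ in the parameters.

Each box stores all of its demonstrations and *retains* the measurements $y_{s,i}$ of some of them. With sums over the retained demonstrations, put

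$$V=\sigma^2I+\sum_s\phi(x_s)\phi(x_s)^\top,\qquad \hat\theta_i=V^{-1}\sum_sy_{s,i}\,\phi(x_s).$$

This is GP regression with a polynomial kernel in each box. Let $\beta=C_1\sigma\sqrt\Lambda$, with $C_1$ from Lemma 2. For a point $x$ and any demonstration $x_s$ in the same box, define

$$l_i(x)=\hat\theta_i^\top\phi(x)-\beta\|\phi(x)\|_{V^{-1}}-\eta, \tag{4}$$

$$l_i(x\mid x_s)=\epsilon+\hat\theta_i^\top\big(\phi(x)-\phi(x_s)\big)-\beta\|\phi(x)-\phi(x_s)\|_{V^{-1}}-\eta\|\tilde x-\tilde x_s\|. \tag{5}$$

A point is *certified* if, for every $i$, at least one of these bounds is nonnegative. Let $S_n(z)$ be the set of $a$ for which $(z,a)$ is certified at the start of round $n$.

**Algorithm 1 (SafeOpt-Ask).** In each round $n$:

1. Observe $z_n$.
2. If $S_n(z_n)\ne\emptyset$, evaluate any $a_n\in S_n(z_n)$ and end the round.
3. Otherwise request a demonstration $x_n$, evaluate it, and store it in its box.
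4. Retain its measurements if $\|\phi(x_n)\|_{V^{-1}}>\eta/\sigma$.

### 4.2 Theoretical Results

**Theorem 1.** *Let $0<\epsilon\le\sigma\le1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies both of the following.*

1. *Safety: $g_i(x_n)\ge0$ for all $n$ and $i$.*
2. *Supervision: the total number of requests is at most*

$$C\,\mathcal M\,\Big(\frac\sigma\epsilon\Big)^{2p/(p+2)}\Lambda^{1+p/2},$$

*where $\mathcal M\le C\eta^{-p/\nu_z-d/\nu_a}$ is the number of boxes that ever contain a demonstration.*

*Main idea.* Each box retains about $\sigma^2/\eta^2$ measurements. The other demonstrations fall in a semialgebraic region on which the constraints are known to accuracy about $\eta$. This region can be thin and curved, and so can the safe set. The Yomdin–Gromov lemma straightens both with boundedly many charts. In a chart, one can move the context by about $\epsilon/\eta$ and let the parameters follow without losing the margin. Only the $p$ context coordinates have to be covered, which takes about $(\eta/\epsilon)^p$ demonstrations. Equation (3) balances the two counts. See Section 6.1.

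The usual certificates do not achieve this. Take a positive constraint $g$ of size $\Theta(\epsilon)$ everywhere. A fixed Lipschitz constant extends a valid lower bound only to distance $O(\epsilon)$, so it certifies nothing at new points of a suitable grid of $\Theta(\epsilon^{-p})$ contexts. A confidence interval that ignores (1) must also be valid for $-g$, and distinguishing $g$ from $-g$ takes $\Omega(\sigma^2/\epsilon^2)$ measurements.

The next two theorems apply to all algorithms, including randomized ones that evaluate uncertified parameters.

**Theorem 2.** *Let $d\ge3(p-1)$, $\sigma\le1$, $\epsilon\le c\sigma$ and $\delta\le c/\log^2(1/\epsilon)$. There is an instance on which every $\delta$-safe algorithm, with probability at least $1/2$, makes at least*

$$c\,\eta^{-p/\nu_z}\Big(\frac\sigma\epsilon\Big)^{2p/(p+2)}$$

*requests, where $1/\infty=0$. If $p=1$, the expert in this instance always returns the same parameter.*

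*Main idea.* The expert encodes the digits of the context in the parameters. Then every parameter at a new context is made unsafe by one of logarithmically many quadratic perturbations. Each perturbation is nonnegative at all earlier demonstrations and too small to detect. See Section 6.2.

**Theorem 3.** *Let the parameter kernel be Matérn, let $J=\lfloor d/p\rfloor\ge1$, and let $\epsilon\le c$ and $\delta\le\epsilon^{4p}$. For every $\sigma\ge0$ there is an instance on which every $\delta$-safe algorithm, with probability at least $1/2$, makes at least $c\,\epsilon^{-pJ/(J+\nu_a-1)}$ requests.*

To combine the results, fix $\sigma\in(0,1]$, put $\delta=\epsilon^{4p}$ and let $\epsilon\to0$. Let $N^*(\epsilon)$ be the least $N$ such that some algorithm, on every instance and with probability at least $1-\delta$, is always safe and makes at most $N$ requests.

**Corollary 1.**

1. *If the parameter kernel is squared exponential and $d\ge3(p-1)$, then*
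$$N^*(\epsilon)=\epsilon^{-\frac{p}{p+2}\left(2+\frac p{\nu_z}\right)+o(1)}.$$
2. *If the parameter kernel is Matérn and $d\ge p$, then $c\,\epsilon^{-pJ/(J+\nu_a-1)}\le N^*(\epsilon)\le C\epsilon^{-p}$. The lower exponent tends to $p$ as $d\to\infty$.*
3. *Let $p=1$, $\nu_z<\infty$ and $\nu_a\ge\nu_z$. If the expert's parameter is a function of the context with a fixed Lipschitz constant, Algorithm 1 makes $O(\epsilon^{-(2+1/\nu_z)/3}\Lambda^{3/2})$ requests with probability at least $1-\delta$. Up to the logarithmic factor, no $\delta$-safe algorithm does better in the worst case over such experts.*

For a scalar context and Matérn-$3/2$ kernels, as in the quadrotor study of Berkenkamp et al. (2016), the exponent in part 3 is $8/9$.

### 4.3 Practical Implementation

Step 2 leaves the choice of parameter open, so an acquisition rule such as that of SafeOpt-MC can be used there. The set $S_n(z)$ may also be enlarged by any other valid certificate. This adds that certificate's failure probability and leaves the bound on requests unchanged.

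The margin enters a certificate only through the first term of (5). If the expert overstates it by $s$, then on the same high-probability event no constraint is violated by more than $s$.

Deciding whether $S_n(z)$ is empty is a nonconvex feasibility problem in $d$ variables. We do not claim that it is tractable for large $d$, and we do not track how the constants grow with $p$, $d$ and $q$.

## 5 Conclusion and Future Work

We replaced the assumption that a safe parameter is always known by a bound on the human effort needed to supply one. For squared exponential parameter kernels, $d\ge3(p-1)$ and polynomially small failure probability, we determined the optimal exponent. It is strictly smaller than the exponents from reusing demonstrations and from confidence intervals.

The exact exponent remains open for $d<3(p-1)$, for constant failure probability, and for Matérn parameter kernels with fixed $d$ and an arbitrary expert. Our results concern safety and supervision, and add no new guarantee on performance.

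## 6 Proofs

### 6.1 The upper bound

We first approximate the constraints in each box. The remainder must have small variation as well as small size.

**Lemma 1.** *If $C_0$ is large enough, then on every box $g_i=P_i+r_i$, where $P_i=\theta_i^\top\phi$ and*

$$\|\theta_i\|\le C,\qquad|r_i(x)|\le\eta,\qquad|r_i(x)-r_i(x')|\le\eta\|\tilde x-\tilde x'\|.$$

*Proof.* Write $g_i(z,a)=\langle g_i,\psi_z(z)\otimes\psi_a(a)\rangle$ with the two feature maps. Expand them at a corner of the box as $\psi_z=T_z+R_z$ and $\psi_a=T_a+R_a$, with Taylor polynomials of degrees $\lfloor\nu_z\rfloor$ and $\lfloor\nu_a\rfloor$.

In rescaled coordinates the Taylor coefficients are bounded. Since both orders exceed one, $R_z$ and its first derivatives have norm $O(m_z^{-\nu_z})$, and $R_a$ and its first derivatives have norm $O(m_a^{-\nu_a})$.

Take $P_i=\langle g_i,T_z\otimes T_a\rangle$. Then $r_i=\langle g_i,R_z\otimes\psi_a+T_z\otimes R_a\rangle$. This function and its gradient are bounded by $CB(m_z^{-\nu_z}+m_a^{-\nu_a})$, which is at most $\eta$ for large $C_0$. ∎

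**Lemma 2.** *Each box retains at most $C\Lambda\sigma^2/\eta^2$ demonstrations, and always $\log(\det V/\sigma^{2D})\le C\Lambda$. If $C_1$ is large enough, then with probability at least $1-\delta$,*

$$\|\hat\theta_i-\theta_i\|_V\le\beta\quad\text{in all boxes and rounds and for all } i. \tag{6}$$

*Proof.* Retaining $x$ multiplies $\det V$ by $1+\|\phi(x)\|^2_{V^{-1}}$. Since $\eta\le\sigma$, this factor is at least $\exp(\eta^2/2\sigma^2)$. Also $\|\phi\|^2\le D$, so after $m$ retentions $\operatorname{tr}V\le D(\sigma^2+m)$. Hence

$$\frac{m\eta^2}{2\sigma^2}\le\log\frac{\det V}{\sigma^{2D}}\le D\log\Big(1+\frac m{\sigma^2}\Big).$$

This gives $m/\sigma^2\le C\eta^{-2}\log(e/\eta)$. Both deterministic claims follow because $\eta\ge\epsilon$.

Next,

$$V(\hat\theta_i-\theta_i)=\sum_s\omega_{s,i}\phi(x_s)+\sum_sr_i(x_s)\phi(x_s)-\sigma^2\theta_i.$$

We bound each term in the $V^{-1}$-norm. Whether a demonstration is retained does not depend on its own noise. So (2) applies to the first term, with $v_s=0$ in all other rounds. A union bound over boxes and constraints bounds it by $C\sigma\sqrt\Lambda$.

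Since $\sum_s\phi(x_s)\phi(x_s)^\top\preceq V$, the second term is at most $(\sum_sr_i(x_s)^2)^{1/2}\le\eta\sqrt m\le C\sigma\sqrt\Lambda$. The third is at most $\sigma\|\theta_i\|\le C\sigma$. ∎

The next lemma explains why the number of parameters does not enter the exponent within a box.

**Lemma 3.** *Fix a semialgebraic family of subsets of $[-1,1]^s$, with $s\ge p$. There is a constant $C$ such that, for every member $Y$ and every $\tau\in(0,1]$, the set $Y$ is a union of at most $C\tau^{-p}$ classes with the following property. If $y,y'$ lie in the same class, then some $y''\in Y$ has the same first $p$ coordinates as $y'$ and satisfies $\|y''-y\|\le\tau$.*

*Proof.* Map the parameters of the family into an open unit cube by a semialgebraic bijection, and rescale $[-1,1]^s$ affinely into $(0,1)^s$. Apply the cellular Yomdin–Gromov lemma to the total space of the family, listing the family parameters first.

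Each chart is triangular and strictly increasing in its diagonal variables. A value of the family parameters therefore corresponds to at most one value of the leading chart variables. Freeze these variables. This covers $Y$ by a bounded number of triangular charts $F$ with bounded derivatives, whose images lie in $Y$.

In each chart, divide the range of the first $p$ remaining variables into cubes of side $c\tau$. A class consists of the images of all chart points over one cube. Suppose that $y=F(u,v)$ and $y'=F(u',v')$, with $u,u'$ in the same cube, and put $y''=F(u',v)$. By triangularity, $y''$ has the same first $p$ coordinates as $y'$. The derivative bound gives $\|y''-y\|\le\tau$ for small $c$. ∎

Fix a box. An *epoch* is a maximal stretch of rounds on which $\lfloor\log_2(\det V/\sigma^{2D})\rfloor$ is constant, where $V$ is taken at the start of the round. By Lemma 2 there are at most $C\Lambda$ epochs.

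Fix an epoch and let $V_*$ be its first matrix. During the epoch, the eigenvalues of $V_*^{-1/2}VV_*^{-1/2}$ are at least one and have product at most two. Thus

$$V_*\preceq V\preceq2V_*. \tag{7}$$

Define

$$W=\eta+\frac{4\beta\eta}\sigma,\qquad\tau=\frac\epsilon{3W}\le\frac13,\qquad\Omega=\Big\{x\text{ in the box}:\|\phi(x)\|_{V_*^{-1}}\le\frac{2\eta}\sigma\Big\}.$$

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For $x\in\Omega$ put

$$\Phi(x)=\Big(\tilde x,\ \frac\sigma{2\eta}V_*^{-1/2}\phi(x),\ \operatorname{clip}\frac{P_1(x)}{2W},\ \dots,\ \operatorname{clip}\frac{P_q(x)}{2W}\Big).$$

This map uses the unknown polynomials $P_i$ and appears only in the analysis.

**Lemma 4.** *Assume (6). In any round of the epoch, let $x_s\in\Omega$ be an earlier demonstration. Then every $x\in\Omega$ with $\|\Phi(x)-\Phi(x_s)\|\le\tau$ is certified.*

*Proof.* Fix $i$. By (6) and (7),

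$$l_i(x)\ge P_i(x)-2\beta\|\phi(x)\|_{V_*^{-1}}-\eta\ge P_i(x)-W.$$

So we may assume $P_i(x)<W$. By (1) and Lemma 1, $P_i(x_s)\ge-\eta\ge-W$.

The clipped coordinate is therefore below $1/2$ at $x$ and at least $-1/2$ at $x_s$. The two values differ by at most $1/3$, so both lie strictly between $-1$ and $1$. No clipping occurs, and $|P_i(x)-P_i(x_s)|\le2W\tau$. Using (6) and (7) again,

$$l_i(x\mid x_s)\ge\epsilon-2W\tau-2\beta\cdot\frac{2\eta}\sigma\tau-\eta\tau=\epsilon-3W\tau=0.\qquad∎$$

**Proof of Theorem 1.** Assume (6). By Lemma 1 and (1), both (4) and (5) are lower bounds on $g_i(x)$. Certified points are therefore safe, and demonstrations are safe by (1).

Now fix a box and an epoch. The set $\Phi(\Omega)$ lies in $[-1,1]^{p+d+D+q}$, and its first $p$ coordinates are the rescaled context. It belongs to a fixed semialgebraic family. The parameters of this family are the entries of $(\sigma/2\eta)V_*^{-1/2}$, the vectors $\theta_i/2W$, and the choice of which faces belong to the box. Apply Lemma 3 to it.

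By (7), every demonstration of this box and epoch that is not retained lies in $\Omega$. Suppose that two of them, $x_s$ and $x_t$ with $s<t$, have images in the same class. Lemma 3 gives a point $x\in\Omega$ with context $z_t$ and $\|\Phi(x)-\Phi(x_s)\|\le\tau$. By Lemma 4 this point is certified in round $t$. Then $S_t(z_t)\ne\emptyset$, which contradicts the request in that round.

So each epoch has at most $C\tau^{-p}\le C(\eta/\epsilon)^p\Lambda^{p/2}$ demonstrations that are not retained. Summing over epochs and adding the retained ones, a box contains at most

$$C\Lambda\frac{\sigma^2}{\eta^2}+C\Lambda^{1+p/2}\Big(\frac\eta\epsilon\Big)^p$$

demonstrations. Equation (3) and a sum over boxes complete the proof. ∎

### 6.2 The matching lower bound

**Lemma 5.** *Let $d\ge3(p-1)$, let $K\ge1$ be an integer, and put $\tau=8^{-K}$. There are points $(z_t,a_t)\in[0,1]^{p+d}$ for $1\le t\le\tau^{-p}$, and for each $t$ a family of at most $CK$ polynomials $\Delta$ of degree at most two with coefficients bounded by $C$, such that:*

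1. *every member satisfies $\Delta(z_s,a_s)\ge0$ for all $s<t$;*
2. *for every $a\in\mathcal A$, some member satisfies $\Delta(z_t,a)\le-c_0\tau$, where $c_0>0$ is an absolute constant;*
3. *every member satisfies $\Delta(z_t,a)\ge0$ for some $a\in\mathcal A$.*

*If $p=1$, then all $a_t$ equal $0$.*

*Proof.* Let $G=\{0,\tau,\dots,1-\tau\}$. Write $z=(u,y)$ with $u\in\mathbb R$ and $y\in\mathbb R^{p-1}$. List the points $z_t=(u_t,y_t)$ of $G^p$ so that $u_t$ is nondecreasing.

For $y\in G^{p-1}$, let $b_j(y)\in\{0,1\}^d$ list the three bits of the $j$-th octal digit of each coordinate of $y$, padded with zeros. Put

$$\alpha(y)=\sum_{j=1}^K8^{-j/2}b_j(y)\in[0,1]^d,\qquad a_t=\alpha(y_t).$$

Suppose that the digits of $y$ and $y'$ first differ in position $j$. Then $\|y-y'\|_\infty\le8^{1-j}$, while some coordinate of $\alpha$ differs by at least $8^{-j/2}\big(1-(\sqrt8-1)^{-1}\big)\ge8^{-j/2}/\sqrt5$. Hence

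$$\|y-y'\|_\infty\le40\|\alpha(y)-\alpha(y')\|^2. \tag{8}$$

Points that share $j$ digits have images within $C8^{-j/2}$ of each other. An $\ell_\infty$-ball of radius $\rho$ meets boundedly many octal cubes of comparable side. Its image under $\alpha$ is therefore covered by boundedly many balls of radius $C\sqrt\rho$.

Fix $t$ and define

$$R(a)=\min_{y\in G^{p-1}}\max\big\{\|a-\alpha(y)\|^2,\ \|y-y_t\|_\infty\big\}\le d.$$

*Parameters with $R(a)\le\tau/80$.* Here the minimizer must be $y_t$. Use

$$\Delta=(u_t-u)+40\|a-\alpha(y_t)\|^2-\tau.$$

An earlier point has either $u_s\le u_t-\tau$, or $u_s=u_t$ and $y_s\ne y_t$. Thus property 1 follows from (8). At the parameters under consideration, $\Delta(z_t,a)\le-\tau/2$.

*All other parameters.* These lie in $O(K)$ shells $\{\rho/2<R(a)\le\rho\}$, with dyadic $\rho\in[\tau/80,2d]$. A shell lies within distance $\sqrt\rho$ of the image of $\{y:\|y-y_t\|_\infty\le\rho\}$. It can therefore be covered by boundedly many balls of radius $r=\sqrt\rho/40$ with centers in the shell. Consider one such ball, with center $\bar a$.

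If no $\alpha(y)$ is within distance $2r$ of $\bar a$, use

$$\Delta=\|a-\bar a\|^2-4r^2.$$

This is nonnegative at every $a_s$ and at most $-3r^2$ on the ball.

Otherwise, let $\|\alpha(y')-\bar a\|\le2r$. Since $4r^2<\rho/2<R(\bar a)$, we have $\|y'-y_t\|_\infty>\rho/2$. Choose a signed coordinate vector $v$ with $v^\top(y_t-y')>\rho/2$, and use

$$\Delta=40\|a-\alpha(y')\|^2-v^\top(y-y').$$

By (8), this is nonnegative at every $(z_s,a_s)$. At context $z_t$ it is at most $360r^2-\rho/2\le-\rho/4$ on the ball.

This proves properties 1 and 2. For property 3, take the corner of $\mathcal A$ farthest from the center of the quadratic term. Its squared distance from that center is at least $d/4$, which makes each of the three polynomials positive at context $z_t$. ∎

Both lower bounds use the same base function. Let $w(z,a)=w_z(z)w_a(a)$, where a factor is $1$ for a Matérn kernel and $\exp(-\|\cdot\|^2/2\ell^2)$ for a squared exponential kernel. Put

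$$\bar\epsilon=\epsilon/\min w,\qquad g^0=\bar\epsilon\,w.$$

Then $g^0\ge\epsilon$ everywhere, and its norm is at most $C\epsilon$. In the base instance all constraints equal $g^0$. We perturb only the first.

**Proof of Theorem 2.** Let $\lambda>0$ be a small constant. Choose $\tau=8^{-K}$ with

$$\frac\epsilon{\lambda\eta}\le\tau<\frac{8\epsilon}{\lambda\eta}.$$

For small $\epsilon/\sigma$ we have $1\le K\le C\log(1/\epsilon)$.

*The base instance.* If the context kernel is Matérn, divide $\mathcal Z$ into $m^p$ cubes with $m=\lceil\eta^{-1/\nu_z}\rceil$. Place a rescaled copy of the contexts of Lemma 5 in the concentric cube of half the side length, keeping the parameters $a_t$ unchanged. For each cube let $\chi$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$. It equals one on the inner cube and is supported in the interior of the outer cube. If the context kernel is squared exponential, take $m=1$ and $\chi=1$.

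Present the copies one after another, and let the expert answer with the parameters of Lemma 5. By (3), the number of these rounds is

$$T=m^p\tau^{-p}\ge c\,\eta^{-p/\nu_z}(\sigma/\epsilon)^{2p/(p+2)}.$$

Afterwards the last context is repeated.

*The alternatives.* Fix a round $t\le T$ and a polynomial $\Delta$ from its family, written in the coordinates of its cube. Put

$$g^\Delta=w\,(\bar\epsilon+M\chi\Delta),\qquad M=\frac{2\bar\epsilon}{c_0\tau}\le C\lambda\eta.$$

By Section 3.1, the norm of $g^\Delta$ is at most $C\epsilon+CMm^{\nu_z}$ in the Matérn case and $C\epsilon+CM$ otherwise. Both are at most $C\epsilon+C\lambda\le B$.

The alternative instance has the same contexts up to round $t$ and then repeats $z_t$. Before round $t$, its expert gives the same answers as in the base instance. These satisfy (1) by property 1 in the current cube, and because $\chi=0$ in the other cubes. From round $t$ on, the expert uses property 3. The alternative is therefore a valid instance.

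*Change of measure.* Let $E$ be the event that the algorithm makes no request in round $t$ and selects a parameter with $\Delta(z_t,a)\le-c_0\tau$. Such a parameter is unsafe for $g^\Delta$, so $\mathbb P_\Delta(E)\le\delta$.

Before this selection, the means of the observations differ in at most $\tau^{-p}$ rounds, each time by at most $CM$. A Gaussian mean shift $s$ contributes a factor $\exp(s^2/\sigma^2)$ to the conditional second moment of the likelihood ratio. By (3), for small $\lambda$,

$$\mathbb E_\Delta\Big[\Big(\frac{d\mathbb P_0}{d\mathbb P_\Delta}\Big)^2\Big]\le\exp\Big(\frac{C\tau^{-p}M^2}{\sigma^2}\Big)\le\exp(C\lambda^{p+2})\le e.$$

The Cauchy–Schwarz inequality gives $\mathbb P_0(E)\le\sqrt{e\delta}$.

By property 2 and a union bound over the family, the probability of making no request in round $t$ is at most $CK\sqrt{e\delta}\le1/4$. By Markov's inequality, at least $T/2$ requests occur with probability at least $1/2$. ∎

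### 6.3 Matérn parameter kernels

**Proof of Theorem 3.** Let $b\ge2$ be an integer. Let $a_1,\dots,a_T$, with $T=b^{pJ}$, list the parameters whose first $pJ$ coordinates lie in $\{0,1/b,\dots,1-1/b\}$ and whose other coordinates vanish. Writing coordinates as superscripts, define a linear map $\zeta:\mathbb R^d\to\mathbb R^p$ by

$$\zeta(a)^{(j)}=\sum_{l=1}^Jb^{1-l}a^{((j-1)J+l)},$$

and put $z_t=\zeta(a_t)$. All distances below are in $\ell_\infty$. The contexts $z_t$ form a grid of spacing $b^{-J}$ in $\mathcal Z$, and $\zeta$ is $2$-Lipschitz. The base instance presents these contexts with answers $a_t$, and then repeats the last one.

Fix a smooth $\chi$ that equals one on $[-\frac14,\frac14]^d$ and vanishes outside $(-\frac12,\frac12)^d$. For round $t$, consider the following perturbations $\Delta$:

1. $\pm(z-\zeta(a))^{(j)}$, for $j\le p$;
2. $\pm b^{1-\nu_a}(a-a_s)^{(l)}\,\chi(b(a-a_s))$, for $s<t$ and $l\le d$;
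3. $-b^{-\nu_a}\chi(8b(a-\bar a))$, for each point $\bar a$ of the grid of spacing $1/(16b)$ in $\mathcal A$ that is at distance at least $1/(16b)$ from all $a_s$ with $s<t$.

There are at most $Cb^d$ of them. Each vanishes at all earlier demonstrations and at some point with context $z_t$. By Section 3.1, each $w\Delta$ has norm at most $C$.

We claim that for every $a$, some perturbation satisfies

$$\Delta(z_t,a)\le-\tfrac14b^{1-\nu_a-J}. \tag{9}$$

If $\|\zeta(a)-z_t\|_\infty\ge b^{-J}/2$, use the first kind. Otherwise $\|\zeta(a)-z_s\|_\infty>b^{-J}/2$ for every $s<t$, and so $\|a-a_s\|_\infty>b^{-J}/4$. If some such $a_s$ is within $1/(4b)$ of $a$, use the second kind. If none is, use the third kind with the grid point nearest to $a$. This proves (9).

Let $\lambda$ be a small constant, so that $g^\Delta=w(\bar\epsilon+\lambda\Delta)$ has norm at most $B$. Choose $b=\lfloor c_1\epsilon^{-1/(J+\nu_a-1)}\rfloor$, with $c_1$ small enough that (9) implies $g^\Delta(z_t,a)<0$. As in the proof of Theorem 2, repeating $z_t$ from round $t$ on gives a valid alternative instance.

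Consider the event that the algorithm makes requests in all rounds before $t$, and in round $t$ selects a parameter satisfying (9) on its own. Since $\Delta$ vanishes at the earlier demonstrations, this event has the same probability in both instances. That probability is at most $\delta$.

Summing over $t$ and $\Delta$, the probability that some round $t\le T$ has no request is at most $Cb^{2d}\delta$. Since $d\le2pJ$ and $\delta\le\epsilon^{4p}$, this is at most $Cc_1^{2d}\le1/2$. With probability at least $1/2$, there are thus $T\ge c\,\epsilon^{-pJ/(J+\nu_a-1)}$ requests. ∎

**Proof of Corollary 1.** For part 1, apply Theorem 1 with arbitrarily large finite orders in place of the infinite ones, and combine it with Theorem 2.

For part 2, the lower bound is Theorem 3. For the upper bound, the constraints are $L$-Lipschitz in the context, with $L\le C$. Reuse a demonstration's parameter whenever its context is within $\epsilon/L$ of the current one. This is safe, and the contexts of the requests are $\epsilon/L$-separated, so there are at most $C\epsilon^{-p}$ of them.

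For part 3, we have $m_a\le m_z$. Over each context interval, a Lipschitz expert meets boundedly many boxes. Hence $\mathcal M\le C\eta^{-1/\nu_z}$ in Theorem 1. Theorem 2 gives the matching lower bound with a constant expert. ∎
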